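\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ad}{\mathtt{ad}}
\newcommand{\sta}{\mathtt{st}}
\newcommand{\co}{\mathtt{co}}
\newcommand{\gr}{\mathtt{gr}}
\newcommand{\pr}{\mathtt{pr}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\IR}{\mathit{IR}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}

\begin{document}

\title{Joint Irrelevance for Stability of Verification Status in Countable Incomplete Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Joint Irrelevance for Stability of Verification Status}
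\institute{}
\maketitle

\begin{abstract}
Xiong and Zhang showed that the verification status of a set of arguments in a finite incomplete argumentation framework (IAF) is stable exactly when no uncertain element is relevant. We ask whether, in a countable IAF, elements that can be ignored one at a time can be ignored all together. They can under admissible and stable semantics, under complete semantics if the certain attacks contain no infinite ladder, and under all five common semantics if the attack graph contains no infinite undirected path. In general they cannot, and we determine exactly which ideals occur as the jointly irrelevant subsets of a set of irrelevant elements. Under complete semantics these are the images, under partial maps, of the ideal of nowhere dense sets of rationals. Grounded and preferred semantics give the same ideals as each other: those formed by the changes, within a given set of coordinates, that preserve a $G_\delta$ set (for finitary IAFs) or a coanalytic set (for all countable IAFs). The three classes form a strict hierarchy, with sharp descriptive complexity bounds $\bPi^0_3$, $\bPi^1_1$ and $\bPi^1_2$.
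\keywords{Abstract argumentation \and Incomplete knowledge \and Relevance \and Infinite frameworks \and Ideals}
\end{abstract}

\section{Introduction}

An {\it abstract argumentation framework} (AF) \cite{dung} records which arguments attack which, and a semantics selects the sets of arguments that can be accepted together. In an {\it incomplete argumentation framework} (IAF) \cite{baumeister}, some arguments and attacks are uncertain, and each way of resolving them gives an AF called a {\it completion}. A question about an IAF is {\it stable} if all completions answer it alike.

When a question is not stable, one wants to know what to investigate. Odekerken et al.\ \cite{odekerken} introduced {\it relevance} for this purpose, and Xiong and Zhang \cite{xz} developed it for the question whether a given set $S$ is an extension. An uncertain element is relevant if, in some situation, changing this element alone changes the answer. Proposition~1 of \cite{xz} says that $S$ is stable iff no element is relevant. It rests on a principle that makes relevance a guide for inquiry: the irrelevant elements can all be left unresolved at once.

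For finite IAFs, the setting of the complexity analysis in \cite{xz}, the principle holds because one can pass between two completions by changing one element at a time. But infinite frameworks already occur in \cite{dung}. They model open-ended debates, and they arise from structured argumentation, also under uncertainty \cite{finitary,proietti}. For them the principle can fail. In an endless chain of arguments, each attacking its predecessor, it can be open whether $S$ is the grounded extension although nothing is relevant (Example~\ref{ex:ray}). So we ask: {\it which sets of uncertain elements can be ignored together?} We call such sets {\it jointly irrelevant}. They form an ideal, and its possible shapes depend on the semantics.

This paper answers the question for countable IAFs under admissible, stable, complete, grounded and preferred semantics. (1)~The principle holds under admissible and stable semantics without restriction. It holds under all five semantics if the attack graph has no infinite undirected path (Theorem~\ref{th:rayless}), and under complete semantics if the certain attacks contain no infinite ladder (Theorem~\ref{th:ladder}). (2)~Under complete semantics, joint irrelevance is always nowhere density. One can label some rationals with irrelevant elements so that a set of irrelevant elements is jointly irrelevant iff the rationals labelled by its members are nowhere dense. Every ideal of this form occurs (Theorem~\ref{th:co}). (3)~Under grounded and preferred semantics the same ideals occur, and the only constraint on them is the descriptive complexity of verification (Theorem~\ref{th:grpr}). For instance, every analytic or coanalytic ideal occurs. In (2) and (3), an ideal is said to occur if it appears on some set of uncertain elements, so auxiliary uncertain elements are allowed. (4)~The resulting classes form a strict hierarchy with sharp complexity bounds (Theorems~\ref{th:strict} and~\ref{th:complexity}). In particular, grounded semantics on graphs of degree at most five gives strictly more ideals than complete semantics on arbitrary countable graphs.

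Section~2 fixes the background. Section~3 defines joint irrelevance and gives the first positive results. Section~4 treats complete semantics. Section~5 treats grounded and preferred semantics and compares the classes. Related work is discussed in Section~6, and Section~7 concludes.

\section{Preliminaries}

\paragraph{Argumentation frameworks.}
An AF is a directed graph $F=\langle\A,\R\rangle$ of {\it arguments} and {\it attacks}. All frameworks in this paper are finite or countably infinite. A set $S\subseteq\A$ is {\it conflict-free} if there is no attack inside $S$. It {\it defends} an argument if it attacks every attacker of that argument, and $\Gamma_F(S)$ is the set of arguments that it defends.

\begin{definition}[Semantics \cite{dung}]
A conflict-free set $S$ is admissible ($\ad$) if $S\subseteq\Gamma_F(S)$, complete ($\co$) if $S=\Gamma_F(S)$, and stable ($\sta$) if it attacks every argument outside $S$. The grounded extension ($\gr$) is the least complete set, and the preferred extensions ($\pr$) are the maximal admissible sets. We write $\sigma(F)$ for the family of sets selected by the semantics $\sigma$.
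\end{definition}

Every admissible set lies in a complete one. If every argument has finitely many attackers, the grounded extension is $\bigcup_n\Gamma_F^n(\emptyset)$ \cite{dung}.

\paragraph{Incomplete frameworks.}
An IAF $I=\langle\A,\A^?,\R,\R^?\rangle$ \cite{baumeister} is a directed graph $\langle\A\cup\A^?,\R\cup\R^?\rangle$, its {\it attack graph}, whose arguments and attacks are partitioned into certain ones ($\A$, $\R$) and uncertain ones ($\A^?$, $\R^?$). We call $a$ a {\it certain attacker} of $b$ if $(a,b)\in\R$, and a {\it possible attacker} if $(a,b)\in\R\cup\R^?$. In both cases $a$ and $b$ may themselves be uncertain. The IAF is {\it finitary} if every argument has finitely many possible attackers.

Let $\U=\A^?\cup\R^?$. A {\it scenario} is a set $X\subseteq\U$. It determines the completion $F_X$, whose arguments are $\A\cup(X\cap\A^?)$ and whose attacks are the members of $\R\cup(X\cap\R^?)$ between these arguments. For $S\subseteq\A\cup\A^?$ put
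\[
V(I,S,\sigma)=\{X\subseteq\U\mid S\in\sigma(F_X)\}.
\]
As in \cite{fazzinga,xz}, $S$ is not an extension of a completion that lacks one of its members.

\begin{definition}[Stability and relevance \cite{xz}]
Let $V=V(I,S,\sigma)$. The verification status of $S$ is stable if $V=\emptyset$ or $V=\Pow(\U)$. An element $e\in\U$ is relevant if for some scenario $X$ exactly one of $X$ and $X\sd\{e\}$ is in $V$. Otherwise $e$ is irrelevant. We write $\U_0$ for the set of irrelevant elements.
\end{definition}

In \cite{xz}, relevance is phrased through partial completions in which only $e$ is unresolved. The two completions of such a partial completion have the form $F_X$ and $F_{X\sd\{e\}}$, and every such pair of distinct AFs arises in this way. So the two formulations agree.

\paragraph{Descriptive complexity.}
For countable $U$, the set $\Pow(U)$ is a compact metrizable space in the product topology. We use the boldface classes $G_\delta$, $F_\sigma$, $\bPi^0_3$, $\bSig^1_1$ (analytic), $\bPi^1_1$ (coanalytic), $\bSig^1_2$ and $\bPi^1_2$. Completeness refers to continuous reductions. The following facts can be found in \cite{kechris}. A nonempty analytic set is a continuous image of $\N^\N$. Projections of analytic sets are analytic, and in compact spaces projections of $F_\sigma$ sets are $F_\sigma$. Every $\bSig^1_1$ (resp., $\bSig^1_2$) subset of $2^\N$ is the projection of a $G_\delta$ (resp., coanalytic) subset of $2^\N\times2^\N$. The family of subsets of $\N\times\N$ that meet every column $\{n\}\times\N$ in a finite set is $\bPi^0_3$-complete.

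\section{Joint Irrelevance for Stability of Verification}

In this section we extend irrelevance from elements to sets, and give conditions under which nothing new happens.

\subsection{Definitions for joint irrelevance}

\begin{definition}[Joint irrelevance]
For $V\subseteq\Pow(U)$, let $\Inv(V)$ consist of all $E\subseteq U$ such that $X\in V\Leftrightarrow Y\in V$ whenever $X\sd Y\subseteq E$. The members of
\[
\IR(I,S,\sigma)=\Inv(V(I,S,\sigma))
\]
are called jointly irrelevant. We say that relevance suffices for $I$, $S$ and $\sigma$ if $\U_0$ is jointly irrelevant.
\end{definition}

Thus $E$ is jointly irrelevant iff every resolution of the elements outside $E$ settles the status of $S$. If relevance suffices, then the status is stable iff nothing is relevant. The family $\Inv(V)$ is closed under subsets and finite unions, so relevance suffices whenever $\U$ is finite.

\begin{example}\label{ex:ray}
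Consider the endless dispute
\[
b_0\leftarrow s_0\leftarrow b_1\leftarrow s_1\leftarrow b_2\leftarrow\cdots
\]
in which the arguments $b_n$ are uncertain and everything else is certain. The set $S=\{s_0,s_1,\dots\}$ is complete in every completion. If $b_m$ is absent, all $s_n$ with $n<m$ are in the grounded extension. If all $b_n$ with $n\ge m$ are present, they form an admissible set attacking $S$. So $S$ is grounded iff infinitely many $b_n$ are absent. Its status is not stable, and yet no element is relevant. If every $s_n$ also attacks itself, then $\emptyset$ is preferred under exactly the same condition.
\end{example}

\begin{example}\label{ex:ladder}
Take uncertain self-attacking arguments $t_i$ and certain arguments $w_n$, for $i,n\in\N$, and let $t_i$ attack $w_n$ iff $n\le i$. All attacks are certain. The empty set is complete iff no argument is unattacked, that is, iff infinitely many $t_i$ are present. The jointly irrelevant sets are exactly the finite ones.
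\end{example}

To describe all the possibilities we use the following terms.

\begin{definition}[Realizability]
An ideal on a countable set $D$ is a family $\J\subseteq\Pow(D)$ that contains all finite sets and is closed under subsets and finite unions. We allow $\J=\Pow(D)$ and call this ideal trivial. An IAF $I$ and a set $S$ realize $\J$ under $\sigma$ if $D\subseteq\U$ and $\J=\IR(I,S,\sigma)\cap\Pow(D)$. In this case $\J$ is $\sigma$-realizable.
\end{definition}

Here necessarily $D\subseteq\U_0$. The choice $D=\U_0$ gives $\IR(I,S,\sigma)$ itself, and relevance suffices iff only trivial ideals are realized.

\subsection{Cases in which relevance suffices}

We will use one observation twice. In a satisfiable conjunction of conditions that depend on pairwise disjoint sets of elements, an element that can flip one condition can flip the conjunction, because the other conditions can be satisfied independently.

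\begin{proposition}\label{pr:adst}
Under $\ad$ and $\sta$, relevance suffices for every $I$ and $S$.
\end{proposition}

\begin{proof}
We may assume $V(I,S,\sigma)\neq\emptyset$. Membership in this set is then the conjunction of the following conditions, which depend on disjoint sets of elements. Each uncertain argument of $S$ is present. Each uncertain attack inside $S$ is absent. Each $v\notin S$ is absent, or is attacked by $S$, or (under $\ad$ only) does not attack $S$.

After substituting the certain elements, the condition for $v$ is either constant or a disjunction of terms on disjoint sets of elements, each term being a nonempty conjunction of literals. In the second case every element that occurs can flip the condition, and so is relevant. Hence no nonconstant condition mentions an element of $\U_0$.\qed
\end{proof}

Both examples above contain an infinite path, if directions are ignored. This is unavoidable. The proof uses two known results.

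First, every graph without an infinite path has an ordinal {\it rank} \cite{schmidt}. The graphs of rank $0$ are the finite ones. A graph of positive rank has a finite set of vertices whose deletion leaves only components of smaller rank.

Second, fix a finite relational signature. The {\it $k$-type} of a structure is its theory in monadic second-order logic (MSO) up to quantifier rank $k$. There are finitely many $k$-types. By the composition theorem \cite{shelah}, there is $c\in\N$ such that the $k$-type of a disjoint union is determined by the numbers of summands of each $k$-type, where all cardinals $\ge c$ are identified.

\begin{theorem}\label{th:rayless}
If the undirected graph underlying the attack graph of $I$ has no infinite path, then relevance suffices for every $S$ and every $\sigma\in\{\ad,\sta,\co,\gr,\pr\}$.
\end{theorem}

\begin{proof}
Fix $k$. Let $M$ be a structure with finitely many unary and binary relations, such that the graph formed by its binary relations has no infinite path. We claim that any $X,Y\subseteq M$ are joined by a finite sequence of sets lying between $X\cap Y$ and $X\cup Y$, in which every step either changes finitely many elements or preserves the $k$-type of $M$ expanded by the current set.

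We use induction on the rank, for all signatures at once. Rank $0$ is trivial. Otherwise let $H$ be a finite set such that the components of $M-H$ have smaller rank. In one step, make $X$ agree with $Y$ on $H$. Record the relations between $H$ and $M-H$ by finitely many new unary predicates on $M-H$. As long as the current set is fixed on $H$, the $k$-type of the expanded $M-H$ determines that of $M$, since each quantifier splits into finitely many cases on $H$. By induction and composition, we can therefore move from $X$ to $Y$ on any one component, and hence on finitely many.

Sort the components into finitely many classes, according to the pair of $k$-types that they have with $X$ and with $Y$, and treat the classes in turn. In a finite class, move the components one by one. In an infinite class, first move $c$ components. Then move all but $c$ of the remaining ones in a single step. Both types concerned occur at least $c$ times before and after this step, so it preserves the $k$-type. Finally move the last $c$ components. This proves the claim.

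Now let the elements of $M$ be all arguments and attacks of $I$. Its binary relations link each attack to its source and target, and its unary relations mark the arguments, $S$ and $\U$. Its graph has no infinite path. By Definition~1, the statement $S\in\sigma(F_X)$ is expressed by an MSO sentence about $(M,X)$, of some rank $k$. If $X\sd Y\subseteq\U_0$, both kinds of step in the claim preserve its truth.\qed
\end{proof}

The same proof applies to every semantics definable in MSO.

\section{Joint Irrelevance under Complete Semantics}

A definition of $\IR$ quantifies over all scenarios, of which there may be uncountably many. In this section we show that under $\co$ countably many tests on sets of certain attackers are enough. We then derive the characterization.

\subsection{Structure of the irrelevant elements}

Fix $I$ and $S$, and assume that $V=V(I,S,\co)$ is nonempty. Then there is no certain attack inside $S$. Call a scenario {\it proper} if it contains all uncertain arguments of $S$ and no attack inside $S$. Every member of $V$ is proper, so the elements on which properness depends are relevant.

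Let $K$ be the set of arguments outside $S$ that have no certain attacker in $S$. The {\it switches} of $v\in K$ are the uncertain attacks from $S$ to $v$, together with $v$ itself if it is uncertain. Let $K_0$ be the set of members of $K$ without switches.

The {\it state} of a proper scenario $X$ is the pair $(W,Q)$, where $W$ is the set of arguments of $F_X$ that are neither in $S$ nor attacked by $S$, and $Q$ is the set of attacks in $X$ whose source is outside $S$. The states are exactly the pairs in which $K_0\subseteq W\subseteq K$ and $Q$ is a set of uncertain attacks with sources outside $S$. A proper scenario is in $V$ iff its state is {\it good}, meaning that, with respect to the attacks $\R\cup Q$,
\begin{center}
no member of $W$ attacks $S$, and every member of $W$ has an attacker in $W$.
\end{center}
The first part says that $S$ defends itself, and the second that it defends nothing else.

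Call $T\subseteq K\setminus K_0$ {\it free} if changing $W$ inside $T$ never affects whether $(W,Q)$ is good. Free sets are closed under subsets and finite unions. Let $T_0$ be the set of all $t$ for which $\{t\}$ is free. For $E\subseteq\U$, let $\pi(E)$ be the set of arguments that have a switch in $E$.

\begin{lemma}\label{le:switch}
A switch of $v$ is irrelevant iff $v\in T_0$. A set $E\subseteq\U_0$ is jointly irrelevant iff $\pi(E)$ is free.
\end{lemma}

\begin{proof}
First let $E$ be any set of switches. A change inside $E$ preserves properness and $Q$, and changes $W$ only inside $\pi(E)$. Conversely, let $(W,Q)$ and $(W',Q)$ be states with $W\sd W'\subseteq\pi(E)$. Both are reached from a proper scenario with state $(W\cup W',Q)$ by flipping switches in $E$. So $E$ is jointly irrelevant iff $\pi(E)$ is free. This includes the first assertion.

It remains to show that the elements of $\U_0$ other than switches are jointly irrelevant. They affect neither properness nor $W$. For fixed $W$, either no $(W,Q)$ is good, or goodness is a satisfiable conjunction of clauses on disjoint sets of attacks. These clauses say that each uncertain attack from $W$ to $S$ is absent, and that each $v\in W$ without a certain attacker in $W$ receives some uncertain attack from $W$. Every attack occurring in such a clause is relevant. So the elements in question do not occur.\qed
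\end{proof}

Call $W$ {\it feasible} if $(W,Q)$ is a good state for some $Q$. Equivalently, $K_0\subseteq W\subseteq K$, no member of $W$ is a certain attacker of a member of $S$, and every member of $W$ has a possible attacker in $W$. The union of a nonempty family of feasible sets is feasible.

Let $P_v$ be the set of certain attackers of $v$. Let $L$ be the set of all $v\in K$ such that $v\notin P_v$, $P_v\cap T_0\ne\emptyset$, and $v$ is not a certain attacker of a member of $S$.

\begin{lemma}\label{le:free}
Let $T\subseteq T_0$.\\
(a) If $(W,Q)$ is good, so is $(W\cup T,Q)$.\\
(b) If $W$ is feasible and $v\in W$ has a possible attacker $t\in W\cap T_0$ with $t\ne v$, then $P_v\cap W\ne\emptyset$.\\
(c) $T$ is free iff for every $v\in L$ the set $P_v\setminus T$ meets every feasible set.
\end{lemma}

\begin{proof}
(a) The state $(W\cup\{t\},Q)$ is good for each $t\in T$, and for fixed $Q$ goodness is preserved by unions.

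(b) Suppose $P_v\cap W=\emptyset$. Let $Q$ consist of $(t,v)$ and all uncertain attacks inside $W$ whose target is not $v$. Then $(W,Q)$ is good and $(W\setminus\{t\},Q)$ is not, contrary to $t\in T_0$.

(c) ($\Rightarrow$) Suppose that $v\in L$, $W$ is feasible and $P_v\cap W\subseteq T$. Choose $t\in P_v\cap T_0$. By (a), $W\cup\{t\}$ is feasible, and hence so is $W'=W\cup\{t,v\}$. Let $Q$ consist of all uncertain attacks inside $W'$ whose target is not $v$. Then $(W',Q)$ is good. The set $T'=(T\cup\{t\})\setminus\{v\}$ is free, and it contains $P_v\cap W'$ because $v\notin P_v$. So $v$ has no attacker in the state $(W'\setminus T',Q)$, a contradiction.

($\Leftarrow$) Suppose that $T$ is not free. Every change of $W$ inside $T$ can be made by deleting $T$ and then adding a subset of $T$. By (a), there is thus a good state $(W,Q)$ for which $(W\setminus T,Q)$ is not good. Some $v\in W\setminus T$ then has attackers in $W$ with respect to $\R\cup Q$, and all of them lie in $T$. By (b), $\emptyset\ne P_v\cap W\subseteq T$. Hence $v\in L$, and $P_v\setminus T$ misses the feasible set $W$.\qed
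\end{proof}

We now remove the quantifier over feasible sets. For a family $\C$ of nonempty subsets of a given set, its {\it Marczewski--Burstin family} (see \cite[Sect.~6.3]{survey}) is
\[
\MB(\C)=\{T\mid\text{for every }B\in\C\text{ there is }B'\in\C\text{ with }B'\subseteq B\setminus T\}.
\]
Let $L'$ be the set of all $v\in L$ for which some feasible set is disjoint from $P_v\setminus T_0$. For $v\in L'$, let $M_v$ be the union of all such feasible sets, and put
\[
\C_v=\{P_w\cap T_0\mid w\in L\text{ and }P_w\cap M_v\subseteq T_0\}.
\]
The set $M_v$ is feasible, and it contains $T_0$ by Lemma~\ref{le:free}(a). So $P_w\cap M_v=P_w\cap T_0$ for the arguments $w$ in this definition. The family $\C_v$ is countable, consists of nonempty sets, and contains $P_v\cap T_0$.

\begin{lemma}\label{le:mb}
A set $T\subseteq T_0$ is free iff $T\in\MB(\C_v)$ for every $v\in L'$.
\end{lemma}

\begin{proof}
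($\Rightarrow$) Let $B=P_w\cap M_v\in\C_v$ with $w\in L$. The set $M'=M_v\setminus(B\setminus T)$ misses $P_w\setminus T$, so it is not feasible, by Lemma~\ref{le:free}(c). Since $K_0\subseteq M'\subseteq M_v$, the reason must be that some $u\in M'$ has no possible attacker in $M'$. But $u$ has possible attackers in $M_v$. They all lie in $B\setminus T$, and so differ from $u$. Lemma~\ref{le:free}(b) gives $\emptyset\ne P_u\cap M_v\subseteq B\setminus T$. Hence $u\in L$, and $P_u\cap T_0$ is a member of $\C_v$ contained in $B\setminus T$.

($\Leftarrow$) Suppose that $T$ is not free. By Lemma~\ref{le:free}(c), some feasible $W$ misses $P_v\setminus T$ for some $v\in L$. Then $v\in L'$ and $W\subseteq M_v$. Applying $T\in\MB(\C_v)$ to $P_v\cap T_0$ gives $w\in L$ with $P_w\cap M_v\subseteq P_v\setminus T$. So $P_w$ misses $W$. This contradicts Lemma~\ref{le:free}(c) for the free set $\emptyset$.\qed
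\end{proof}

\subsection{Characterization of the realizable ideals}

An {\it infinite ladder} in $\R$ consists of arguments $t_i,w_n$, for $i,n\in\N$, such that $(t_i,w_n)\in\R$ iff $n\le i$. Our first consequence is that every failure under $\co$ contains this pattern from Example~\ref{ex:ladder}.

\begin{theorem}\label{th:ladder}
If $\R$ contains no infinite ladder, then relevance suffices under $\co$ for every $S$. In particular, it suffices under $\co$ in every finitary IAF.
\end{theorem}

\begin{proof}
If relevance does not suffice, then $V\ne\emptyset$, and $T_0$ is not free by Lemma~\ref{le:switch}. By Lemma~\ref{le:mb} there is some $v\in L'$. Start with any $B_0\in\C_v$. Given $B_n=P_{w_n}\cap T_0\in\C_v$, choose $t_n\in B_n$. Since $\{t_n\}$ is free, Lemma~\ref{le:mb} gives $B_{n+1}\in\C_v$ with $B_{n+1}\subseteq B_n\setminus\{t_n\}$. Then $t_i\in B_n$ iff $n\le i$, so we have a ladder. In any ladder, $w_0$ has infinitely many attackers.\qed
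\end{proof}

Below, an {\it interval} is a nonempty open interval of $\QQ$ with rational endpoints. A subset of $\QQ$ is {\it nowhere dense} if every interval has a subinterval disjoint from it.

\begin{theorem}\label{th:co}
For an ideal $\J$ on a countable set $D$, the following are equivalent.\\
(1) $\J$ is $\co$-realizable.\\
(2) There is a partial map $f$ from $\QQ$ to $D$ such that
\[
\J=\{E\subseteq D\mid f^{-1}(E)\text{ is nowhere dense}\}.
\]
(3) $\J$ is realized under $\co$ with $S=\emptyset$, by an IAF that has no uncertain attack and no relevant element.
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2). If $V=\emptyset$, take the empty map. Otherwise it is enough to treat $D=\U_0$, since for smaller $D$ we can restrict $f$ to $f^{-1}(D)$. For $B\subseteq T_0$, let $\widehat B\subseteq\U_0$ be the set of all switches of members of $B$. Then $B'\subseteq B\setminus\pi(E)$ iff $\widehat{B'}\subseteq\widehat B\setminus E$. By Lemmas~\ref{le:switch} and~\ref{le:mb}, $\J$ is therefore the intersection of at most countably many families $\MB(\C^n)$, where each $\C^n$ is a nonempty countable family of nonempty subsets of $D$. We define $f$ inside $(n,n+1)$ so that $f^{-1}(E)$ is nowhere dense there iff $E\in\MB(\C^n)$, and leave it undefined elsewhere.

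Define intervals $J_\tau$ for finite sequences $\tau\in\N^{<\N}$, starting with $J_{\langle\rangle}=(n,n+1)$. If $J_\tau=(a,b)$, put
\[
q_i=b-2^{-i}(b-a),\qquad J_{\tau i}=(q_i,q_{i+1}),\qquad C_\tau=\{q_1,q_2,\dots\}.
\]
The sets $C_\tau$ are pairwise disjoint, and $C_\rho$ meets $J_\tau$ only if $\rho$ extends $\tau$. For nonempty $\tau$, choose $B_\tau\in\C^n$ as follows, with repetitions allowed. The sets $B_{\langle i\rangle}$ enumerate $\C^n$, and the sets $B_{\tau i}$ enumerate the members of $\C^n$ contained in $B_\tau$. Let $f$ map $C_\tau$ onto $B_\tau$ for each nonempty $\tau$. Then $f(J_\tau)=B_\tau$.

Every subinterval of $J_\tau$ contains $J_\rho$ for some proper extension $\rho$ of $\tau$. Indeed, an irrational point between its endpoints is enclosed by intervals $J_\rho$ of arbitrarily small length. So $f^{-1}(E)$ is nowhere dense in $(n,n+1)$ iff every nonempty $\tau$ has an extension $\rho$ with $B_\rho\cap E=\emptyset$. This says that $E\in\MB(\C^n)$.

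(2)$\Rightarrow$(3). Assume that $D$ and $\QQ$ are disjoint, and make each member of $D\cup\QQ$ an uncertain self-attacking argument. For each interval $J$, add a certain argument whose attackers are the members of $J\cup f(J)$. All attacks are certain. For $X\subseteq D\cup\QQ$ put $X^*=(X\cap\QQ)\cup f^{-1}(X\cap D)$. The empty set is complete iff no argument is unattacked, so
\begin{equation}\label{eq:dense}
V(I,\emptyset,\co)=\{X\mid X^*\text{ is dense in }\QQ\}.
\end{equation}
If $X\sd Y\subseteq E$, then $X^*\sd Y^*\subseteq E^*$. Hence $E$ is jointly irrelevant whenever $E^*$ is nowhere dense. This covers all members of $\J$ and all singletons. If $E\subseteq D$ is not in $\J$, then $f^{-1}(E)$ is dense in some interval $J$. The scenario $(\QQ\setminus J)\cup E$ then belongs to (\ref{eq:dense}) and $\QQ\setminus J$ does not, so $E$ is not jointly irrelevant.

(3)$\Rightarrow$(1) is immediate.\qed
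\end{proof}

\section{Joint Irrelevance under Grounded and Preferred Semantics}

For these two semantics we first bound the complexity of $V(I,S,\sigma)$, and then show that this bound is the only restriction on the realizable ideals.

\subsection{Characterization of the realizable ideals}

\begin{definition}[Invariance ideal]
Let $\Lambda$ be $G_\delta$ or $\bPi^1_1$. An ideal $\J$ on $D$ is a $\Lambda$-invariance ideal if $\J=\Inv(V)\cap\Pow(D)$ for some countable $U\supseteq D$ and some $V\subseteq\Pow(U)$ in the class $\Lambda$.
\end{definition}

\begin{lemma}\label{le:upper}
For $\sigma\in\{\gr,\pr\}$, the set $V(I,S,\sigma)$ is coanalytic. It is $G_\delta$ if $I$ is finitary.
\end{lemma}

\begin{proof}
The conditions $T\in\ad(F_X)$ and $T\in\co(F_X)$ are Borel in $(X,T)$. Minimality or maximality of $S$ adds one universal quantifier over $T$, which gives the first assertion.

If $I$ is finitary, both conditions are closed, being conjunctions of conditions on finitely many coordinates each. The set of pairs $(X,T)$ with $T\in\ad(F_X)$ and $T\supsetneq S$ is then $F_\sigma$, and so is its projection. This settles $\pr$. Finally, $S$ is grounded iff it is complete and each $s\in S$ lies in some $\Gamma^n_{F_X}(\emptyset)$. For fixed $s$ and $n$, the last condition depends on finitely many coordinates of $X$.\qed
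\end{proof}

The converse has three steps. We make $V$ monotone without changing the ideal, express the result by Horn rules, and translate the rules into an IAF. Let $\TT$ be the set of finite binary strings. For $Z\in2^\N$, let $b(Z)\subseteq\TT$ be the set of prefixes of $Z$.

\begin{lemma}\label{le:monotone}
Let $\J$ be a $\Lambda$-invariance ideal on $D$, and let $U'$ be the disjoint union of $D$ and $\TT$. Then $\J=\Inv(V')\cap\Pow(D)$ for some $V'\subseteq\Pow(U')$ in $\Lambda$ that is closed under supersets and under finite changes.
\end{lemma}

\begin{proof}
Let $V\subseteq\Pow(U)$ witness the assumption. After adding dummy elements, we can identify $\Pow(U)$ with $2^\N$. For $X\subseteq D$ and $N\subseteq\TT$, declare that $X\cup N\notin V'$ iff there are $Z,Z'\subseteq U$ such that
\[
N\setminus b(Z)\text{ is finite},\qquad Z\sd Z'\subseteq D\setminus X,\qquad Z'\notin V.
\]
The first condition is $F_\sigma$, the second is closed, and the third is $F_\sigma$ or analytic, according to $\Lambda$. By projection, $V'$ is in $\Lambda$. Clearly $V'$ is closed under supersets and under finite changes of $N$.

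Let $E\in\J$, and let $Z,Z'$ witness $X\cup N\notin V'$. Change $Z'$ on $E$ so that it agrees with $Z$ there. It stays outside $V$, and we obtain a witness for $X\cup E\cup N\notin V'$. Together with monotonicity this gives $E\in\Inv(V')$. In particular, $V'$ is also closed under finite changes of $X$.

If $E\subseteq D$ is not in $\J$, there are $Z\in V$ and $Z'\notin V$ with $Z\sd Z'\subseteq E$. They witness $(D\setminus E)\cup b(Z)\notin V'$. On the other hand $D\cup b(Z)\in V'$, because both members of a witnessing pair would have to equal $Z$. So $E\notin\Inv(V')$.\qed
\end{proof}

A {\it Horn system} over $U'$ consists of a countable set of {\it atoms} containing $U'$ and countably many {\it rules} $B\to h$. The {\it body} $B$ is a possibly infinite set of atoms, and the {\it head} $h$ is an atom. A set of atoms is {\it rule-closed} if it contains the head of every rule whose body it contains. A set $X\subseteq U'$ {\it generates} the system if its least rule-closed superset $cl(X)$ contains all atoms.

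\begin{lemma}\label{le:horn}
Let $U'$ be countably infinite, and let $V'\subseteq\Pow(U')$ be coanalytic and closed under supersets and finite changes. Then $V'$ is the family of generating sets of a Horn system over $U'$. If $V'$ is $G_\delta$, the system can be chosen so that every body has at most two atoms and every atom has at most five occurrences in rules.
\end{lemma}

\begin{proof}
If $V'=\Pow(U')$, use the rules $\emptyset\to x$ for $x\in U'$. Otherwise the analytic set $\{U'\setminus X\mid X\notin V'\}$ is the range of a continuous map $\varphi$ on $\N^\N$. Add an atom $p_\tau$ for each $\tau\in\N^{<\N}$, and take the rules\\
- $\{p_{\tau i}\mid i\in\N\}\to p_\tau$ for each $\tau$;\\
- $\{x\}\to p_\tau$ whenever $x\in\varphi(z)$ for all $z\in\N^\N$ extending $\tau$; and\\
- $\{p_{\langle\rangle}\}\to a$ for each atom $a$.

If $X\notin V'$, write $U'\setminus X=\varphi(z)$. Then $X\cup\{p_\tau\mid\tau\text{ is not a prefix of }z\}$ is rule-closed, so $X$ does not generate. Conversely, if $X$ does not generate, then $p_{\langle\rangle}\notin cl(X)$. The rules of the first kind give $z\in\N^\N$ such that $p_\tau\notin cl(X)$ for all prefixes $\tau$ of $z$. By continuity, each $x\in\varphi(z)$ has a rule $\{x\}\to p_\tau$ for one of these prefixes, so $x\notin X$. Thus $X\subseteq U'\setminus\varphi(z)$. The latter set is not in $V'$, and hence neither is $X$.

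Now let $V'=\bigcap_nO_n$ with each $O_n$ open. We may assume that $O_n$ is closed under supersets: the closure of its complement under subsets is still compact and disjoint from $V'$. Since $O_n$ is open, each of its members has a finite subset in $O_n$. Enumerate $U'$ as $x_0,x_1,\dots$, add atoms $g_0,g_1,\dots$, and take the rules\\
- $\emptyset\to g_0$;\\
- $\{g_n\}\cup B\to g_{n+1}$ for each finite $B\in O_n$ with $B\subseteq\{x_n,x_{n+1},\dots\}$; and\\
- $\{g_{n+1}\}\to x_n$ for each $n$.

If $X\in V'$, then $X\setminus\{x_0,\dots,x_{n-1}\}\in V'\subseteq O_n$ for all $n$. So all $g_n$, and then all $x_n$, are in $cl(X)$. If $X\notin O_n$, then $X\cup\{x_0,\dots,x_{n-1}\}\cup\{g_0,\dots,g_n\}$ is rule-closed, so $X$ does not generate.

It remains to obtain the bounds. First replace each rule $\{a_1,\dots,a_m\}\to h$ with $m>2$ by a chain $\{a_1,a_2\}\to c_2$, \dots, $\{c_{m-1},a_m\}\to h$, using fresh atoms. Then give each atom $a$ copies $a=a^0,a^1,a^2,\dots$, and use a different copy for each of its occurrences in the rules. Finally add the rules $\{a^i\}\to a^{i+1}$ and $\{a^{i+1}\}\to a^i$. These steps do not change which old atoms are derived from $X$, and all new atoms are derived once all old ones are. Each atom now occurs at most five times.\qed
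\end{proof}

Given a Horn system over $U'$, let $I_\gr$ be the following IAF. Its arguments are the atoms and the rules, and the uncertain ones are the members of $U'$. Each atom attacks the rules that have it in their body, and each rule attacks its head. All attacks are certain. Let $S_\gr$ be the set of rules. Let $I_\pr$ be obtained by adding a certain self-attack to each rule, and let $S_\pr=\emptyset$.

\begin{lemma}\label{le:translate}
For $\sigma\in\{\gr,\pr\}$, a set $X\subseteq U'$ generates the system iff $U'\setminus X\in V(I_\sigma,S_\sigma,\sigma)$.
\end{lemma}

\begin{proof}
Consider the completions in which exactly the members of $X$ are absent.

($\Rightarrow$) For $I_\gr$, the atoms that are absent or attacked by the grounded extension form a rule-closed superset of $X$. So they are all the atoms, and the grounded extension contains every rule and no atom. For $I_\pr$, an admissible set consists of present atoms, and the atoms outside it form a rule-closed superset of $X$. So it is empty.

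($\Leftarrow$) Suppose that the set $W$ of atoms outside $cl(X)$ is nonempty. Its members are present, and every rule with its head in $W$ has a body atom in $W$. So $W$ is admissible in both completions, and $S_\pr$ is not preferred. If $S_\gr$ were grounded, then $W\cup S_\gr$ would lie in a complete extension, so no rule would attack $W$. The members of $W$ would then be unattacked and belong to the grounded extension, a contradiction.\qed
\end{proof}

\begin{theorem}\label{th:grpr}
Let $\sigma\in\{\gr,\pr\}$, and let $\J$ be an ideal on a countable set.\\
(1) $\J$ is $\sigma$-realizable iff it is a $\bPi^1_1$-invariance ideal.\\
(2) $\J$ is $\sigma$-realizable in a finitary IAF iff it is a $G_\delta$-invariance ideal. In this case it is realized in an IAF in which every argument takes part in at most five attacks.\\
In both cases the IAF can be chosen with no uncertain attack and no relevant element.
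\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{le:upper}. For sufficiency, Lemmas~\ref{le:monotone}--\ref{le:translate} give $V(I_\sigma,S_\sigma,\sigma)=\{U'\setminus X\mid X\in V'\}$. Complementation preserves symmetric differences, so $\IR(I_\sigma,S_\sigma,\sigma)=\Inv(V')$. This family contains all singletons, and its intersection with $\Pow(D)$ is $\J$. In the $G_\delta$ case, an atom takes part in at most five attacks and a rule in at most four.\qed
\end{proof}

\begin{corollary}\label{co:all}
Under $\gr$ and under $\pr$, every analytic or coanalytic ideal is realizable, and every $F_\sigma$ ideal is realizable in a finitary IAF.
\end{corollary}

\begin{proof}
Every ideal $\J$ on $D$ satisfies $\J=\Inv(\J)=\Inv(\Pow(D)\setminus\J)$.\qed
\end{proof}

\subsection{Comparison and complexity analysis}

\begin{theorem}\label{th:strict}
Each of the following classes is strictly contained in the next:\\
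(1) the trivial ideals;\\
(2) the $\co$-realizable ideals;\\
(3) the ideals realizable under $\gr$ (equivalently, $\pr$) in finitary IAFs;\\
(4) the ideals realizable under $\gr$ (equivalently, $\pr$).
\end{theorem}

\begin{proof}
The empty map in Theorem~\ref{th:co} gives the first inclusion. The second follows from Theorem~\ref{th:grpr}, because the set (\ref{eq:dense}) is $G_\delta$. The third is immediate. Example~\ref{ex:ladder} separates (1) from (2).

To separate (2) from (3), take the $F_\sigma$ ideal of all $E\subseteq\N$ with $\sum_{n\in E}\frac1{n+1}<\infty$. It is in (3) by Corollary~\ref{co:all}. Suppose that a map $f$ represents it as in Theorem~\ref{th:co}. Then $f^{-1}(\N)$ is dense in some interval $J$. Enumerate the subintervals of $J$ as $J_0,J_1,\dots$. The preimage of $f(J_k)$ is dense in $J_k$, so $f(J_k)$ is not in the ideal and is therefore infinite. Choose $n_k\in f(J_k)$ with $n_k\ge2^k$. The set $\{n_0,n_1,\dots\}$ is in the ideal, but its preimage is dense in $J$, a contradiction.

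To separate (3) from (4), let $D=\N\times\N$, and let $\J$ consist of the sets that meet all but finitely many columns in a finite set. This ideal is Borel, so it is in (4). We show that $\J\subseteq\Inv(V)$ implies $D\in\Inv(V)$ whenever $V=\bigcap_nO_n$ with $O_n\subseteq\Pow(U)$ open. As $D\notin\J$, this excludes $\J$ from (3).

Let $Z_0\in V$ and $Z_0\sd Y\subseteq D$. Given $Z_n\in V$, choose a finite $H_n\subseteq U$, containing all earlier $H_m$, such that every set agreeing with $Z_n$ on $H_n$ is in $O_n$. Obtain $Z_{n+1}$ by changing $Z_n$ to agree with $Y$ on $(\{n\}\times\N)\setminus H_n$. A column belongs to $\J$, so $Z_{n+1}\in V$. Each coordinate changes at most once, so the sequence has a limit $Z$. It agrees with each $Z_n$ on $H_n$, and hence $Z\in V$. Moreover, $Z\sd Y\subseteq D$ meets the $n$th column only inside $H_n$. Thus $Z\sd Y\in\J$ and $Y\in V$.\qed
\end{proof}

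\begin{theorem}\label{th:complexity}
As a subset of $\Pow(\U)$, the family $\IR(I,S,\sigma)$ is\\
(1) $\bPi^0_3$ if $\sigma=\co$;\\
(2) $\bPi^1_1$ if $\sigma\in\{\gr,\pr\}$ and $I$ is finitary; and\\
(3) $\bPi^1_2$ if $\sigma\in\{\gr,\pr\}$.\\
In each case, and for each of these semantics, it is complete for the stated class for some $I$ and $S$.
\end{theorem}

\begin{proof}
(1) By Theorem~\ref{th:co}, $E$ is jointly irrelevant iff $E\subseteq\U_0$ and every interval has a subinterval $J$ with $f(J)\cap E=\emptyset$. This condition is $\bPi^0_3$. In the union of countably many disjoint copies of Example~\ref{ex:ladder}, a set is jointly irrelevant iff it is finite in every copy. This family is $\bPi^0_3$-complete.

(2) and (3). The upper bounds follow from Lemma~\ref{le:upper} and the definition of $\Inv$. For hardness, let $P\subseteq2^\N$ be $\bSig^1_1$-complete (resp., $\bSig^1_2$-complete), and write it as the projection of a $G_\delta$ (resp., coanalytic) set $C\subseteq2^\N\times2^\N$. Let $U$ be the disjoint union of $\TT$ and two copies of $\N$, and put
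\[
V=\{(y,z,X)\in2^\N\times2^\N\times\Pow(\TT)\mid(y,z)\in C\text{ and }X\cap b(y)\text{ is infinite}\}.
\]
This set is $G_\delta$ (resp., coanalytic). The ideal $\J=\Inv(V)\cap\Pow(\TT)$ consists of the sets that have a finite intersection with $b(y)$ for every $y\in P$. So $b(y)\in\J$ iff $y\notin P$. The map $b$ is continuous, and Theorem~\ref{th:grpr} realizes $\J$ in an IAF of the required kind.\qed
\end{proof}

\section{Related Work and Discussion}

Relevance goes back to \cite{odekerken}, where it concerns the justification status of one argument. The closest work is \cite{xz}, from which we take relevance for verification and its link with stability. Possible and necessary verification were studied earlier in \cite{baumeister,fazzinga}. Our counterexamples are infinite and do not affect the finite results of these papers. Table~\ref{tab} places our results beside those of \cite{xz}. Admissible, stable and complete semantics all have polynomial relevance problems in the finite case, but only the first two keep relevance sufficient in every countable IAF. Grounded and preferred semantics differ in the complexity of finite verification, but realize the same ideals.

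\begin{table}[t]
\centering
\caption{Realizable ideals and their sharp complexity bounds. ``Trivial'' means that relevance suffices. The second column gives the bounds of \cite{xz} for single elements of finite IAFs.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$\sigma$ & relevance \cite{xz} & finitary IAFs & countable IAFs\\ \hline
$\ad$, $\sta$ & $P$ & trivial & trivial\\ \hline
$\co$ & $P$ & trivial & nowhere dense images, $\bPi^0_3$\\ \hline
$\gr$ & in $NP$ & $G_\delta$-invariance, $\bPi^1_1$ & $\bPi^1_1$-invariance, $\bPi^1_2$\\ \hline
$\pr$ & $\Sigma^p_2$-complete & $G_\delta$-invariance, $\bPi^1_1$ & $\bPi^1_1$-invariance, $\bPi^1_2$\\ \hline
\end{tabular}
\end{table}

Andrews and San Mauro classify reasoning problems for computable and for computably finitary AFs \cite{finitary,grounded}, and Xu and Luo treat grounded and preferred semantics in the finitary case \cite{xuluo}. These works concern frameworks without uncertainty and measure sets of indices, whereas our bounds measure a family of sets inside one IAF. The compactness argument of Lemma~\ref{le:upper} is of the kind used in \cite{finitary}. The first half of Lemma~\ref{le:horn} is the standard tree representation of analytic sets, and trees are coded into grounded semantics in \cite{grounded}. The IAF $I_\gr$ adapts the usual simulation of Horn rules by an AF \cite{dvorak}. Infinite IAFs appear in the work of Proietti and Yuste-Ginel \cite{proietti} on the expressiveness of structured argumentation under uncertainty. We know of no earlier study of relevance in them.

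The ideals $\MB(\C)$ for countable $\C$ were studied by Kwela and Nowik \cite{kwela}, who showed that they are $\bPi^0_3$; see also \cite[Sect.~6.3]{survey}. Solecki \cite{solecki} gives a related representation by nowhere dense sets for certain ideals of compact sets. We claim no novelty for the elementary passage from such families to a map on $\QQ$. The new step in Theorem~\ref{th:co} is that complete semantics always yields countably many such families (Lemmas~\ref{le:switch}--\ref{le:mb}). The separating ideals in Theorem~\ref{th:strict} are the classical summable ideal and $\mathrm{Fin}\times\mathrm{Fin}$ \cite{survey}. The ladder is the half graph, familiar from the order property in model theory.

A weaker form of the finite principle survives in every countable IAF. Once the relevant elements are resolved, what remains of $V(I,S,\sigma)$ is coanalytic, hence measurable, and is invariant under finite changes. If the other elements are resolved independently at random, Kolmogorov's zero--one law makes the status of $S$ almost surely constant. So resolving the relevant elements settles the status with probability one, even when it does not make it stable.

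\section{Conclusions}

We asked which uncertain elements of a countable IAF can be ignored together when verifying a set of arguments, and determined the realizable ideals for the five common semantics. They are trivial under admissible and stable semantics, and images of the nowhere dense ideal under complete semantics. Under grounded and preferred semantics they are the invariance ideals of coanalytic sets, or of $G_\delta$ sets in the finitary case. Two questions remain for future work: which ideals arise for the justification status of a single argument, and which arise under semi-stable and stage semantics.

\end{document}
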